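# The Minimax Regret of Exactly Truthful Online Learning Is Θ(min{T, √T log N})

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with the advice of $N$ strategic experts, each of whom wants to be selected in future rounds. The best known exactly truthful mechanism has regret $\tilde O(\sqrt{NT})$ over $T$ rounds, and $\sqrt{NT}$ was conjectured to be necessary. We show that the minimax regret is $\Theta(\min\{T,\sqrt T\log N\})$. The bounds match up to a constant factor for all $N$ and $T$, with no logarithmic loss in $T$. Our mechanism deliberately replaces the experts' scores by unbiased noisy copies. This makes exponential weights truthful, but it leaves a bias of constant size. We expand the bias in a power series and win it back by online gradient descent on the terms of the series. The lower bound shows that exact truthfulness has a price, which is a factor $\sqrt{\log N}$ once $T\ge\log^2N$.

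## 1 Introduction

An algorithm that selects among forecasters also rewards them, and the forecasters may adapt their reports accordingly. Under exponential weights, a forecaster's chance of being selected is a nonlinear function of all the scores. She can therefore gain by distorting her forecasts, so as to change the variance of her score or its correlation with the scores of her rivals. An exactly truthful mechanism removes this incentive, however far ahead the forecasters plan.

Without incentive constraints, the minimax regret is of order $\sqrt{T\log N}$. Komiyama, Mehta and Mortazavi [8] gave the first exactly truthful no-regret mechanism for forward-looking experts. Its regret is $O(\sqrt{NT}\log T)$, and they conjectured that every such mechanism has regret $\Omega(\sqrt{NT})$.

We refute this conjecture and determine the minimax regret. There is a truthful mechanism with regret $O(\sqrt T\log N)$, and no truthful mechanism does better by more than a constant factor, unless this quantity exceeds $T$.

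Our starting point is the work of Cesa-Bianchi, Shalev-Shwartz and Shamir [2], which involves no incentives. Their learner sees only unbiased noisy copies of its data. It expands the nonlinear function it needs in a series, assigns geometric weights to the terms, evaluates the terms on noisy copies, and runs online gradient descent in the resulting feature space. In our problem the data are clean, and we introduce the noise ourselves, because a suitably noisy view of the scores cannot be manipulated. Their method then serves to undo the damage.

Section 2 defines the problem and Section 3 explains the ideas. Section 4 gives the mechanism and the two theorems, which are proved in Section 5. Section 6 lists some questions that remain.

### 1.1 Related Work

Online learning with selfish experts was introduced by Roughgarden and Schrijvers [12]. Freeman et al. [4] obtained regret $O(\sqrt{T\log N})$ for experts who care only about the next round, and left the forward-looking case open. Frongillo et al. [5] handled forward-looking experts with approximate truthfulness, in a model where an expert treats her rivals' reports as fixed.

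Our notion of truthfulness is due to Witkowski et al. [15], and its online form is due to [8]. Their mechanisms run a lottery in each round. In effect they read one expert's score per round, which is the source of the factor $\sqrt N$. Our noisy copies are related to these lotteries, but they read all except two or three experts at once. Balancing payments through differences of scores goes back to Kilgour and Gerchak [7]. Dughmi et al. [3] used sampling to obtain exact incentive compatibility in a different setting.

The series estimator of [2] originates with Singh [14]. We also use online gradient descent against a moving comparator [16], Fourier features in the spirit of [11], and the stop operator of hysteresis theory [9]. Trend-following bets that lose little appear in [6]. The invariance lemma in our lower bound is an envelope argument of a standard kind [10, 13].

## 2 Setting

There are $N\ge2$ experts, and the horizon $T\ge1$ is known. In round $t$ the mechanism selects an expert according to a distribution $p_t$, which is a function of the reports and outcomes of earlier rounds. Each expert $i$ then reports $q_{t,i}\in[0,1]$, and an outcome $y_t\in\{0,1\}$ is revealed. A final selection is made according to $p_{T+1}$.

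We fix a strictly proper loss $L:[0,1]\times\{0,1\}\to[0,1]$, such as the squared loss. Thus $\mathbb E L(q,y)$ is uniquely minimized at $q=\mathbb P(y=1)$. The scores are $s_{t,i}=1-L(q_{t,i},y_t)$, and $S_t=s_1+\dots+s_t\in\mathbb R^N$.

A *belief* of expert $a$ is a distribution over the outcomes and the other experts' reports, under which the pairs $(y_\tau,q_{\tau,-a})$ are independent across rounds. Within a round, the outcome and the others' reports may be arbitrarily correlated.

A mechanism is *truthful* if the following holds for every expert $a$, every belief, all $t\le t'\le T$, and every history of the first $t-1$ rounds. The expectation of $p_{t'+1,a}$ is uniquely maximized by reporting $q_{\tau,a}=\mathbb P(y_\tau=1)$ for $\tau=t,\dots,t'$. This is online incentive compatibility under belief independence, as defined in [8]. A mechanism is *weakly truthful* if honest reports are a maximizer, not necessarily the only one, in the case $t=1$.

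The regret is
$$\max_i S_{T,i}-\sum_{t=1}^T\langle p_t,s_t\rangle .$$
With honest experts this is the belief regret of the selected forecasts, the quantity bounded in [8].

We write $e_1,\dots,e_N$ for the standard basis, $\Delta A_t=A_t-A_{t-1}$, and $\iota=\sqrt{-1}$. We identify $\mathbb C$ with the Euclidean plane, so that $\langle w,g\rangle=\mathrm{Re}(w\bar g)$.

## 3 Techniques

### 3.1 Truthfulness from Noisy Copies

We use the following criterion.

**Lemma 1.** *Suppose that the selection probabilities are functions of the scores. Suppose also that for all $a$ and $\tau\le t$ we have $p_{t+1,a}=P+Q\,s_{\tau,a}$, where $P$ does not depend on $s_{\tau,a}$, and $Q>0$ does not depend on any coordinate of $s_\tau$. Then the mechanism is truthful.*

*Proof.* Fix the history and the reports of $a$ in the rounds other than $\tau$. Under any belief, $Q$ is independent of $y_\tau$. Hence $\mathbb Ep_{t+1,a}=\mathbb EP+\mathbb EQ\cdot\mathbb Es_{\tau,a}$, which is uniquely maximized by the honest report in round $\tau$. Now correct the dishonest reports one at a time. ∎

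Let $J$ be a list of two or three distinct experts, which we call *special*.

> **Subroutine 1: a noisy copy of the scores, given $J$**
>
> Independently for each round $t$, draw a label uniformly from $\{0,1,2,3\}$.
>
> - If the label is $0$, return the vector that equals $4s_t$ outside $J$ and zero on $J$.
> - If the label is $m\in\{1,\dots,|J|\}$, let $a$ be the $m$-th member of $J$. Return $4e_a$ with probability $s_{t,a}$, and zero otherwise.
> - For any other label, return zero.

The copy of $s_t$ has mean $s_t$. For a special expert $a$, the expectation of any bounded function of the copy is affine in $s_{\tau,a}$, with a coefficient that does not depend on $s_\tau$. This is the form required by Lemma 1, apart from the sign of the coefficient.

### 3.2 A Telescoping Series

Different experts need different copies, so their estimated weights need not sum to one. We therefore build $p_t$ from *transfers* $\mathbb E[g](e_i-e_j)$, where $g$ is computed from a copy in which both $i$ and $j$ are special.

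For a small constant $c$ and $k=0,1,\dots$, let
$$\eta_k=\frac{c\,2^{-k}}{\sqrt T},\qquad F^k_i(S)=\frac{e^{\eta_kS_i}}{\sum_je^{\eta_kS_j}},\qquad \rho_k=\tfrac34\,4^{-k},\qquad \beta_k=\rho_0+\dots+\rho_k .$$
Since $F^k$ tends to the uniform distribution, summation by parts gives
$$\sum_{k\ge0}\rho_kF^k=\frac{\mathbf 1}{N}+\sum_{k\ge0}\beta_k(F^k-F^{k+1}),\qquad F^k-F^{k+1}=\sum_{i\ne j}F^k_iF^{k+1}_j(e_i-e_j).\tag{1}$$
The mixture on the left has regret $O(\sqrt T\log N)$. We evaluate each product $F_i^kF_j^{k+1}$ on its own noisy copy. The relative bias is $O(\eta_k^2T)$, which is a small multiple of $\rho_k$. The result is therefore still a distribution, and each expert's probability still increases with her score.

### 3.3 Recovering the Bias by Gradient Descent

A constant bias could cost a constant in every round. Lowering the learning rate until the bias is negligible would lose a factor that grows with $T$. We keep the bias, and add two families of small bets that together earn at least what it costs, up to $O(\sqrt T)$.

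We expand the bias around a lazy point, which moves only after the scores have drifted by about $1/\eta_k$. Each term of the expansion is a mixture of Fourier features, and each feature gets its own gradient descent learner. The learners see only noisy features. Their comparators exist only in the analysis, so they may depend on the noise and cancel it. The comparators then move in every round, but that part of their motion is nearly a martingale and costs little.

The remaining cost is proportional to the distance travelled by the lazy point. The second family of bets follows trends, and it earns an amount proportional to the same distance.

## 4 Main Results

### 4.1 Mechanism

The mechanism has three absolute constants, chosen in the order $r,K,c$, with $c\le r\le1/100$ and $K\ge1$. We describe one level $k$ of the series (1). Write $\eta=\eta_k$, $\sigma=\eta\sqrt T$, $F=F^k$ and $F'=F^{k+1}$.

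**Coordinates.** Fix an ordered pair $i\ne j$. Let $\mathcal L$ be the disjoint union of $\{0\}$, a copy $\mathcal L_1$ of $[N]\setminus\{i\}$, and a copy $\mathcal L_2$ of $[N]\setminus\{j\}$. Put
$$d_0=e_i-e_j,\qquad d_\ell=e_\ell-e_i\ \ (\ell\in\mathcal L_1),\qquad d_\ell=\tfrac12(e_\ell-e_j)\ \ (\ell\in\mathcal L_2),$$
and define $Y_t\in\mathbb R^{\mathcal L}$ by $Y_{t,\ell}=\eta\langle d_\ell,S_t\rangle$. For any $Y\in\mathbb R^{\mathcal L}$ and $b\in\{1,2\}$, let
$$Z_b=1+\sum_{\ell\in\mathcal L_b}e^{Y_\ell},\qquad h=\frac1{Z_1Z_2},\qquad \mu_0=1,\qquad \mu_\ell=\frac{e^{Y_\ell}}{Z_b}\ \ (\ell\in\mathcal L_b).$$
At $Y=Y_t$ we have $h=F_iF'_j$, while $\mu_\ell=F_\ell$ on $\mathcal L_1$ and $\mu_\ell=F'_\ell$ on $\mathcal L_2$. For a word $\alpha=\ell_1\cdots\ell_n\in\mathcal L^n$, define the *monomial*
$$c_\alpha=h\,\mu_{\ell_1}\cdots\mu_{\ell_n}.$$

**Copies.** Let $\hat Y_t$ be the coordinates computed from a noisy copy with $J=(i,j)$.

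A *cell* is a triple $(i,j,\ell)$ with $\ell\in\mathcal L$. Each cell has its own noisy coordinates $\tilde Y_t\in\mathbb R^{\mathcal L}$. If $\ell$ names an expert outside $\{i,j\}$, we append that expert to $J$. We also start her noisy cumulative score at $X/\eta$ instead of zero, where $X$ is an independent variable with density $\frac72e^{-7|x|}$. For all other cells, $\tilde Y=\hat Y$.

**Lazy points.** For a real sequence $A_t$, define $\mathrm{Stop}_R(A)$ as the sequence that starts at zero and, in round $t$, adds $\Delta A_t$ and projects onto $[-R,R]$. Apply it to vectors coordinatewise, and let
$$\tilde z=\tilde Y-\mathrm{Stop}_{4r}(\tilde Y),\qquad \bar x=\mathrm{Stop}_r(\tilde Y).$$

> **Subroutine 2: the learner of a cell $(i,j,\ell)$ with $\ell\neq0$ and a word $\alpha=\ell_1\cdots\ell_n$**
>
> Set $\ell_{n+1}=0$ and $\ell_{n+2}=\ell$.
>
> Draw independent integers $\omega_1,\dots,\omega_{n+2}$ with law $\nu(\omega)\propto(1+|\omega|)^{-4}$.
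>
> Let $\lambda(Y)=r^{-1}\sum_{m=1}^{n+2}\omega_mY_{\ell_m}$ and $w_0=0$.
>
> In round $t$, let $g_t=e^{-\iota\lambda(\tilde Y_{t-1})}\Delta\tilde Y_{t,\ell}$, and let $w_t$ be the projection of $w_{t-1}+g_t$ onto the unit disc.

Each level contributes three vectors in $\mathbb R^N$:
$$\mathrm{Flow}_t=\sum_{i\ne j}\mathbb E[h(\hat Y_t)]\,d_0,\qquad \mathrm{Trend}_t=\sum_{i\ne j}\sum_{\ell}\mathbb E[c_\ell(\tilde z_t)\,\bar x_{t,\ell}]\,d_\ell,$$
$$\mathrm{Wave}_t=\sum_{i\ne j}\sum_{\ell\ne0}\sum_{n\ge0}6^{-n}\sum_{\alpha\in\mathcal L^n}\mathbb E\Big[c_{\ell\alpha}(\tilde z_t)\,\mathrm{Re}\big(w_te^{\iota\lambda(\tilde Y_t)}\big)\Big]d_\ell .$$
The expectations are over the copies and the frequencies, with the scores held fixed.

> **Mechanism**
>
> For $t=0,\dots,T$ and each level $k$, let $U^k_t=\mathrm{Flow}_t+\sigma^2(\mathrm{Wave}_t+K\,\mathrm{Trend}_t)$.
>
> Select an expert according to $\displaystyle p_{t+1}=\frac{\mathbf 1}{N}+\sum_{k\ge0}\beta_kU^k_t$.

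**Theorem 1.** *There are absolute constants $r,K,c,C$ such that the following holds for all $N$ and $T$. Each $p_t$ is a probability distribution, and the mechanism is truthful. For every sequence of scores and every distribution $u$ on the experts,*
$$\sum_{t=1}^T\langle u-p_t,s_t\rangle\le C\sqrt T\,\big(1+\mathrm{KL}(u\,\|\,\mathbf 1/N)\big).$$
*In particular, the regret is $O(\sqrt T\log N)$.*

Taking $u$ uniform on the best $\varepsilon$ fraction of the experts gives the bound $O(\sqrt T(1+\log(1/\varepsilon)))$, whatever the value of $N$.

### 4.2 The Factor log N Is Necessary

**Theorem 2.** *There is a constant $c_L>0$, depending only on the loss, such that for all $N\ge2$ and $T\ge1$, every weakly truthful mechanism has regret at least $c_L\min\{T,\sqrt T\log N\}$ on some sequence of honest reports and outcomes.*

The regret never exceeds $T$, so the two theorems determine the minimax regret up to a constant factor.

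Like the impossibility result of [2], the proof compares two sources of randomness that must be treated alike. A truthful mechanism gives an expert the same selection probability whether her luck is shared with her rivals or is her own. We show that this prevents it from separating experts on a scale finer than $1/\sqrt T$ in average score. An exponentially distributed population of $N$ experts spans about $\log N$ steps of that size.

## 5 Proofs

Throughout, $C$ denotes a positive absolute constant that may change between occurrences. It does not depend on $r$, $K$ or $c$.

### 5.1 Preliminary Results

We begin with some elementary facts. We always have $\sum_\ell\mu_\ell\le3$. At the true coordinates, $\sum_{i\ne j}h(Y_t)\le1$, and so $\sum_{\rm cells}c_\ell(Y_t)\le3$.

If $\alpha\in\mathcal L^n$ has $n_b$ letters in $\mathcal L_b$, then
$$\langle\nabla c_\alpha,o\rangle=c_\alpha\sum_{m:\,\ell_m\ne0}o_{\ell_m}-\sum_{b=1,2}(n_b+1)\sum_{\ell'\in\mathcal L_b}c_{\alpha\ell'}\,o_{\ell'} .\tag{2}$$
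The function $\log c_\alpha$ is concave, and it is $(2n+2)$-Lipschitz for the supremum norm. Define
$$D_\ell(Y,o)=c_\ell(Y)|o_\ell|+\sum_{\ell'\in\mathcal L}c_{\ell\ell'}(Y)|o_{\ell'}| .$$
Apply (2) to the word $\ell\alpha$, take absolute values term by term, and sum over $\alpha\in\mathcal L^n$. The total is at most
$$(2n+2)\,3^nD_\ell(Y,o).\tag{3}$$

**Lemma 2.** *Let $\xi\in\mathbb R^{\mathcal L}$ be a sum of at most $T'$ independent centered vectors, where each coordinate of each summand lies in an interval of length $8\eta$. Suppose that $\kappa=\eta^2T'\le1$. Then for all $Y$ and $\alpha\in\mathcal L^n$:*

1. $\mathbb E\,c_\alpha(Y+\xi)^2\le e^{C(n+1)^2\kappa}c_\alpha(Y)^2$;
2. $\mathbb E\,c_\alpha(Y+\xi)\ge e^{-C(n+1)\kappa}c_\alpha(Y)$;
3. $|c_\alpha(Y)-\mathbb E\,c_\alpha(Y+\xi)|\le C^{n+1}\kappa\,\mathbb E\,c_\alpha(Y+\xi)$.

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\langle v,\xi\rangle}\le e^{8\kappa\|v\|_1^2}$ for every $v$. By concavity, $c_\alpha(Y+\xi)\le c_\alpha(Y)e^{\langle v,\xi\rangle}$ with $v=\nabla\log c_\alpha(Y)$. This proves part 1.

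By Jensen's inequality, $\mathbb E\log(Z_b(Y+\xi)/Z_b(Y))\le8\kappa$. Hence $\mathbb E\log(c_\alpha(Y+\xi)/c_\alpha(Y))\ge-8(n+2)\kappa$, and a second use of Jensen's inequality gives part 2.

By parts 1 and 2, the ratio $c_\alpha(Y)/\mathbb Ec_\alpha(Y+\xi)$ lies between $1-C(n+1)^2\kappa$ and $e^{C(n+1)\kappa}$. This gives part 3. ∎

The analysis also uses a lazy point for the true coordinates. Set
$$x=\mathrm{Stop}_{2r}(Y),\qquad z=Y-x,\qquad \xi_t=\hat Y_t-Y_t .$$
The sequences $x$ and $z$ are deterministic. We have $\|\Delta x_t\|_\infty,\|\Delta z_t\|_\infty\le\eta$ and $\|\Delta\tilde z_t\|_\infty\le4\eta$. Lemma 2 applies to $\xi_t$ with $\kappa=\sigma^2$, and to $\Delta\xi_t$ with $\kappa=\eta^2$.

We measure the motion of the lazy points by
$$V=1+\sum_{\rm cells}\sum_{t=1}^Tc_\ell(Y_{t-1})|\Delta z_{t,\ell}|,\qquad \tilde V=\sum_{\rm cells}\mathbb E\Big[c_\ell(\tilde z_0)+\sum_{t=1}^TD_\ell(\tilde z_{t-1},\Delta\tilde z_t)\Big].$$
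Both quantities are finite, and
$$\sum_{\rm cells}\sum_tD_\ell(Y_{t-1},\Delta z_t)\le4V.\tag{4}$$
For a nonnegative sequence $\phi$, let $\|\phi\|=\phi_0+\sum_{t=1}^T|\Delta\phi_t|$.

**Lemma 3.** *The following hold, the first two for every cell.*

1. *If $\alpha$ has at most two letters, then $c_\alpha(Y_t)/C\le\mathbb Ec_\alpha(\tilde z_t)\le Cc_\alpha(Y_t)$.*
2. *For $\alpha\in\mathcal L^n$, we have $\mathbb Ec_\alpha(z_t+\xi_t)\le C^{n+1}\,\mathbb Ec_\alpha(\tilde z_t)$.*
3. *For $n\ge0$, we have $\sum_{\rm cells}\sum_{\alpha\in\mathcal L^n}\mathbb E\|c_{\ell\alpha}(\tilde z)\|\le C4^n\tilde V$.*

*Proof.* For part 1, replacing $\tilde z_t$ by $\tilde Y_t$ changes the monomial by a bounded factor. Removing $X$ changes it by a factor of at most $e^{6|X|}$, which is integrable and independent of the remaining noise. Now apply Lemma 2.

Part 2 follows from the Lipschitz bound when $\tilde Y=\hat Y$. Otherwise, generate the two copies with the same labels and the same coins for $i$ and $j$. Their cumulative scores then differ only for the third special expert, by $(X+\zeta)/\eta$. Here $\zeta$ is a sum of at most $T$ independent centered variables bounded by $4\eta$, and $X$ is independent of $(\zeta,\xi_t)$. It follows that
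$$\|\tilde z_t-z_t-\xi_t\|_\infty\le6r+|X+\zeta| .$$
Given $(\zeta,\xi_t)$, the event $|X+\zeta|\le1$ has probability at least $e^{-7|\zeta|}/C$. Writing $H=c_\alpha(z_t+\xi_t)$, we obtain
$$\mathbb Ec_\alpha(\tilde z_t)\ge C^{-(n+1)}\,\mathbb E[He^{-7|\zeta|}].$$
Let $m=n+2$. The Cauchy–Schwarz inequality, Hoeffding's lemma and Lemma 2 give $\mathbb E[He^{7m|\zeta|}]\le e^{Cm^2}\mathbb EH$. By Hölder's inequality,
$$\mathbb EH\le\big(\mathbb E[He^{-7|\zeta|}]\big)^{1-1/m}\big(e^{Cm^2}\mathbb EH\big)^{1/m}.$$
Therefore $\mathbb EH\le e^{2Cm}\mathbb E[He^{-7|\zeta|}]$, which proves part 2.

For part 3, integrate (3) along the segment from $\tilde z_{t-1}$ to $\tilde z_t$. On this segment $D_\ell(\cdot,\Delta\tilde z_t)$ changes by a bounded factor, and $(2n+2)3^n\le C4^n$. ∎

The last preliminary result is a weighted regret bound for gradient descent. It retains the gain from the projection step, which is usually discarded.

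**Lemma 4.** *Let $w_0=0$, let $w_t$ be the projection of $w_{t-1}+g_t$ onto the centered ball of radius $R$, and let $o_t=w_{t-1}+g_t-w_t$. Let $|u_t|\le R/2$ and $\phi_t\ge0$, and put $\delta_t=g_t-\Delta u_t$. Then*
$$\sum_t\phi_{t-1}\langle w_{t-1}-u_{t-1},\delta_t\rangle\ge\frac R2\sum_t\phi_{t-1}|o_t|-\frac12\sum_t\phi_{t-1}|\delta_t|^2-2R^2\|\phi\| .$$

*Proof.* Let $A_t=w_t-u_t$, so that $A_t+o_t=A_{t-1}+\delta_t$. If $o_t\ne0$, then $w_t$ has length $R$ and points in the direction of $o_t$. Hence $\langle A_t,o_t\rangle\ge R|o_t|/2$. Squaring gives
$$2\langle A_{t-1},\delta_t\rangle\ge|A_t|^2-|A_{t-1}|^2+R|o_t|-|\delta_t|^2 .$$
Multiply by $\phi_{t-1}/2$ and sum by parts, using $|A_t|\le3R/2$. ∎

### 5.2 Proof of Theorem 1

We first analyze a single level. We repeatedly use the fact that, given the past of a copy, $\Delta\tilde Y_{t,\ell}$ has mean $\Delta Y_{t,\ell}=\eta\langle d_\ell,s_t\rangle$.

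**Lemma 5.** *If $r$ is small enough, then $\tilde V\le CV$ and*
$$\eta\sum_t\langle\mathrm{Trend}_{t-1},s_t\rangle\ge rV/C-C .$$

*Proof.* Fix a cell and a coordinate, and drop the coordinate from the notation. Let $\phi_t\in[0,1]$ depend only on the copy up to round $t$. Each Stop sequence is a gradient descent iterate. The vectors $o_t$ of Lemma 4 are $\Delta\tilde z_t$ for $\mathrm{Stop}_{4r}(\tilde Y)$ and $\Delta z_t$ for $x$. We call them $\bar o_t$ for $\bar x$.

Apply Lemma 4 with $(w,u)$ equal in turn to $(\mathrm{Stop}_{4r}(\tilde Y),x)$, to $(x,\bar x)$, and to $(\bar x,0)$. The corresponding values of $\delta_t$ are
$$\Delta(\tilde Y-Y)_t+\Delta z_t,\qquad \Delta(Y-\tilde Y)_t+\bar o_t,\qquad \Delta\tilde Y_t .$$
All three are $O(\eta)$. The increments of $\tilde Y-Y$ contribute nothing to the expectation of the left side in Lemma 4. With $\mathcal R=C\eta^2\,\mathbb E\sum_t\phi_{t-1}+Cr^2\,\mathbb E\|\phi\|$, we get
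$$2r\,\mathbb E\sum_t\phi_{t-1}|\Delta\tilde z_t|\le6r\,\mathbb E\sum_t\phi_{t-1}|\Delta z_t|+\mathcal R,\tag{5}$$
$$r\,\mathbb E\sum_t\phi_{t-1}|\Delta z_t|\le3r\,\mathbb E\sum_t\phi_{t-1}|\bar o_t|+\mathcal R,\tag{6}$$
$$\frac r2\,\mathbb E\sum_t\phi_{t-1}|\bar o_t|\le\mathbb E\sum_t\phi_{t-1}\bar x_{t-1}\Delta\tilde Y_t+\mathcal R.\tag{7}$$

Use (5) with $\phi=c_\ell(\tilde z)$ on coordinate $\ell$, and with $\phi=c_{\ell\ell'}(\tilde z)$ on each coordinate $\ell'$. Sum over $\ell'$ and over the cells. Since $\Delta z_t$ is deterministic, Lemma 3 and (4) yield
$$\tilde V\le CV+C\sigma^2/r+Cr\tilde V .$$
We have $\sigma^2\le r$ and $V\ge1$, so $\tilde V\le CV$ when $r$ is small.

Next, combine (6) and (7) with $\phi=c_\ell(\tilde z)$ on coordinate $\ell$, and sum over the cells. Lemma 3 gives
$$\eta\sum_t\langle\mathrm{Trend}_{t-1},s_t\rangle\ge r(V-1)/C-C\sigma^2-Cr^2\tilde V .$$
The second claim follows when $r$ is small. ∎

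**Lemma 6.** *If $r$ is small enough, then*
$$\eta\sum_t\big\langle\mathrm{Flow}_{t-1}+\sigma^2\mathrm{Wave}_{t-1}-(F-F')(S_{t-1}),\,s_t\big\rangle\ge-Cr^{-2}\sigma^2V .$$

*Proof.* Let $B_\alpha(Y,t)=c_\alpha(Y)-\mathbb Ec_\alpha(Y+\xi_t)$ be the bias of a monomial. Apply part 3 of Lemma 2 to $\xi_t$, and then conditionally to $\Delta\xi_t$. For $\alpha\in\mathcal L^n$ this gives
$$\begin{aligned}|B_\alpha(Y,t)|&\le C^{n+1}\sigma^2\,\mathbb Ec_\alpha(Y+\xi_t),\\ |B_\alpha(Y,t)-B_\alpha(Y,t-1)|&\le C^{n+1}\eta^2\,\mathbb Ec_\alpha(Y+\xi_t).\end{aligned}\tag{8}$$
For words with at most two letters, the expectation on the right is at most $Cc_\alpha(Y)$.

*Step 1: summation by parts.* Let $\varepsilon_t=B_\emptyset(Y_t,t)$ be the bias of $h$. By (1), the reward of Flow falls short of that of $F-F'$ by $\mathcal E/\eta$, where
$$\mathcal E=\sum_{i\ne j}\sum_t\varepsilon_{t-1}(\Delta z_{t,0}+\Delta x_{t,0}).$$
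The terms containing $\Delta z_{t,0}$ total at most $C\sigma^2V$. For the others, write
$$\sum_t\varepsilon_{t-1}\Delta x_{t,0}=\varepsilon_Tx_{T,0}-\sum_tx_{t,0}\Delta\varepsilon_t .$$
We have $\partial_\ell h=-c_\ell$ for $\ell\ne0$, and each $c_\ell$ changes by a factor $1+O(\eta)$ in one step. Together with (8), this gives
$$\Delta\varepsilon_t=-\sum_{\ell\ne0}B_\ell(Y_{t-1},t-1)\,\Delta Y_{t,\ell}+O\big(\eta^2h(Y_{t-1})\big).$$
Since $|\Delta x_{t,0}|\le\eta$, we conclude that $\mathcal E\le\mathcal E'+C\sigma^2V$, where
$$\mathcal E'=\sum_{i\ne j}\sum_{\ell\ne0}\sum_tx_{t-1,0}\,B_\ell(Y_{t-1},t-1)\,\Delta Y_{t,\ell}.$$

*Step 2: expanding the bias.* For any $Y$ and any $x$ with $\|x\|_\infty\le2r$,
$$\frac{Z_b(Y+x)}{Z_b(Y)}=1-\sum_{\ell'\in\mathcal L_b}\mu_{\ell'}(Y)(1-e^{x_{\ell'}}).$$
For $\ell\ne0$, the monomial $c_\ell$ contains one of $Z_1,Z_2$ to the power $-1$ and the other to the power $-2$. Expanding these powers gives the absolutely and uniformly convergent series
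$$c_\ell(Y+x)=e^{x_\ell}\sum_{n\ge0}\sum_{\alpha\in\mathcal L^n}\gamma_\alpha\,c_{\ell\alpha}(Y)\prod_{m=1}^n(1-e^{x_{\ell_m}}),\qquad0\le\gamma_\alpha\le n+1 .$$
The coefficients $\gamma_\alpha$ do not depend on $Y$ or $x$. So the same identity holds with $B_\ell(\cdot,t)$ and $B_{\ell\alpha}(\cdot,t)$ in place of the monomials.

Now consider the functions $rv$, $1-e^{rv}$ and $e^{rv}$ of $v\in[-2,2]$. Multiply them by a fixed smooth cutoff that equals one on $[-2,2]$ and is supported in $(-\pi,\pi)$, and extend them periodically. Their $C^4$ norms are $O(r)$, $O(r)$ and $O(1)$. Their Fourier coefficients at $\omega$ are therefore bounded by $Cr\nu(\omega)$, $Cr\nu(\omega)$ and $C\nu(\omega)$. Substituting these Fourier series, we obtain
$$x_{t,0}B_\ell(Y_t,t)=\sum_{n\ge0}\sum_{\alpha\in\mathcal L^n}B_{\ell\alpha}(z_t,t)\,\mathbb E_\omega\big[\psi\,e^{\iota\lambda(x_t)}\big],\qquad|\psi|\le(Cr)^{n+1}.\tag{9}$$
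Here $\omega$ and $\lambda$ are as in Subroutine 2. The coefficient $\psi$ depends on $\ell,\alpha,\omega$, but not on $t$.

*Step 3: the comparators.* Fix a cell with $\ell\ne0$, a word $\alpha\in\mathcal L^n$, and the frequencies. Let $\phi_t=c_{\ell\alpha}(\tilde z_t)$ and $\bar\phi_t=\mathbb E\phi_t$. Define
$$v_t=\frac{6^n\psi\,B_{\ell\alpha}(z_t,t)}{\sigma^2\bar\phi_t},\qquad u_t=v_t\,e^{\iota\lambda(x_t-\tilde Y_t)} .$$
The sequence $v_t$ is deterministic. By (8), (9) and part 2 of Lemma 3, we have $|v_t|\le(Cr)^{n+1}$, which is at most $1/2$ for small $r$.

The noisy phases cancel in $\langle u_{t-1},g_t\rangle$, so
$$\sigma^26^{-n}\,\mathbb E\big[\phi_{t-1}\langle u_{t-1},g_t\rangle\big]=B_{\ell\alpha}(z_{t-1},t-1)\,\mathrm{Re}\big(\psi e^{\iota\lambda(x_{t-1})}\big)\,\Delta Y_{t,\ell}.$$
Average over the frequencies, and sum over rounds, words and cells with $\ell\ne0$. By (9), the total is exactly $\mathcal E'$. With $w$ in place of $u$, the total is $\eta\sigma^2\sum_t\langle\mathrm{Wave}_{t-1},s_t\rangle$. It remains to bound the difference.

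Let $|\lambda|=r^{-1}\sum_m|\omega_m|$. The phase of $u_t/v_t$ changes in round $t$ by $-\lambda(\Delta z_t)-M_t$, where $M_t=\lambda(\Delta\tilde Y_t-\Delta Y_t)$. Write $\mathbb E_{t-1}$ for expectation given the past. Then $\mathbb E_{t-1}M_t=0$ and $|M_t|\le5\eta|\lambda|$, which gives $|\mathbb E_{t-1}e^{-\iota M_t}-1|\le C\eta^2|\lambda|^2$. Since $|v_t|\le1/2$, it follows that
$$|\mathbb E_{t-1}\Delta u_t|+\mathbb E_{t-1}|\Delta u_t|^2\le C\big(|\Delta v_t|+|\lambda(\Delta z_t)|+\eta^2|\lambda|^2\big).$$
We also have $\bar\phi_{t-1}|\Delta v_t|\le|\Delta(\bar\phi v)_t|+\mathbb E|\Delta\phi_t|$. Lemma 4 with $R=1$ now gives
$$\mathbb E\sum_t\phi_{t-1}\langle u_{t-1}-w_{t-1},g_t\rangle\le C\Big(\mathbb E\|\phi\|+\eta^2(1+|\lambda|^2)\sum_t\bar\phi_{t-1}+\sum_t\bar\phi_{t-1}|\lambda(\Delta z_t)|+\sum_t|\Delta(\bar\phi v)_t|\Big).\tag{10}$$

*Step 4: summing the costs.* Multiply (10) by $\sigma^26^{-n}$, average over the frequencies, and sum over words and cells. We treat the four terms in order.

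The first contributes at most $C\sigma^2\tilde V\le C\sigma^2V$, by Lemmas 3 and 5.

For the second, use $\mathbb E_\omega|\lambda|^2\le C(n+2)^2/r^2$ and $\sum_{\alpha\in\mathcal L^n}\bar\phi_t\le C3^nc_\ell(Y_t)$. Its contribution is at most $C\sigma^4/r^2$.

For the third, part 1 of Lemma 3 and the identity $c_{\ell0}=c_\ell$ give
$$\sum_{\alpha\in\mathcal L^n}\bar\phi_{t-1}\,\mathbb E_\omega|\lambda(\Delta z_t)|\le\frac Cr(n+2)3^nD_\ell(Y_{t-1},\Delta z_t).$$
By (4), its contribution is at most $C\sigma^2V/r$.

For the fourth, note that
$$\sigma^26^{-n}|\Delta(\bar\phi v)_t|=|\psi|\,\big|B_{\ell\alpha}(z_t,t)-B_{\ell\alpha}(z_{t-1},t-1)\big| .$$
The change in the time argument is bounded by the second line of (8). For the change in the point, observe that (2) remains valid when each monomial is replaced by its bias. Bound each of these biases by the first line of (8), and sum over $\alpha$ inside the expectation using (3). Only words with at most two letters remain, so
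$$\sum_{\alpha\in\mathcal L^n}\big|B_{\ell\alpha}(z_t,t)-B_{\ell\alpha}(z_{t-1},t-1)\big|\le C^{n+1}\big(\eta^2c_\ell(Y_{t-1})+\sigma^2D_\ell(Y_{t-1},\Delta z_t)\big).$$
Since $|\psi|\le(Cr)^{n+1}$, the sum over $n$ converges for small $r$. By (4), the contribution is at most $C\sigma^2V$. ∎

Fix $r$ so that Lemmas 5 and 6 hold. Then fix $K$ so large that $K$ times the gain proportional to $V$ in Lemma 5 exceeds the cost in Lemma 6. The quantity $V$ drops out, and every level satisfies
$$\sum_t\langle U^k_{t-1},s_t\rangle\ge\sum_t\big\langle(F^k-F^{k+1})(S_{t-1}),s_t\big\rangle-CK\eta_kT.\tag{11}$$
We next show that the bias and the bets are too small to spoil positivity or incentives.

**Lemma 7.** *There is a constant $C_1$, depending only on $r$ and $K$, such that the following hold for every level, every expert $a$, and every $t$.*

1. *With $F,F'$ evaluated at $S_t$, we have $|U_{t,a}-(F_a-F'_a)|\le C_1\sigma^2(F_a+F'_a)$.*
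2. *For $\tau\le t$, the quantity $U_{t,a}$ is affine in $s_{\tau,a}$, with a coefficient that does not depend on $s_\tau$. This coefficient is at least*
$$\frac14\int_0^4\big[\partial_aF_a-\partial_aF'_a-C_1\sigma^2\eta\,\Gamma_a\big](S_t-s_\tau+\theta e_a)\,d\theta,$$
*where $\Gamma_a=F_a(1-F_a)+F'_a(1-F'_a)$.*

*Proof.* At the coordinates of any cumulative score vector, direct summation gives
$$\sum_{i\ne j}\sum_\ell c_\ell\,|d_{\ell,a}|\le C(F_a+F'_a),\qquad\sum_{i\ne j}\sum_{\ell\ne0}c_\ell\,|d_{\ell,a}|\le2\Gamma_a.\tag{12}$$
Each term of Flow has relative bias $O(\sigma^2)$. The total coefficient of $d_\ell$ that a cell contributes to Trend or Wave is at most $C\,\mathbb Ec_\ell(\tilde z_t)$ in absolute value. Part 1 follows from Lemma 3 and the first bound in (12).

Whenever $d_{\ell,a}\ne0$, expert $a$ is special in the relevant copy. This proves the first assertion of part 2. For a function $f$ of such a copy, let $f(\theta)$ be its value when the copy of round $\tau$ is replaced by $\theta e_a$. All our functions are Lipschitz in $\theta$, so the coefficient of $s_{\tau,a}$ in $\mathbb Ef$ is
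$$\tfrac14\,\mathbb E[f(4)-f(0)]=\tfrac14\int_0^4\mathbb Ef'(\theta)\,d\theta .$$
For fixed $\theta$, the noisy cumulative score is centered at $S_t-s_\tau+\theta e_a$. Lemma 2 and part 1 of Lemma 3 apply around this point. We bound the derivatives in $\theta$.

*Flow.* The derivative of $h$ is $-\eta\sum_{\ell\ne0}c_\ell d_{\ell,a}$. Without noise these terms sum to $\partial_aF_a-\partial_aF'_a$. By Lemma 2 and (12), the noise changes the sum by at most $C\sigma^2\eta\Gamma_a$.

*Trend.* Suppose one input increment of a Stop sequence is raised by $\epsilon$. Then every later value rises by an amount in $[0,\epsilon]$. Hence $\bar x_{t,\ell}$ and $\tilde z_{t,\ell}$ move at rate at most $\eta|d_{\ell,a}|$, in the direction of $d_{\ell,a}$. A cell with $\ell\ne0$ therefore contributes at most $C\eta\,c_\ell(\tilde z_t)|d_{\ell,a}|$ in absolute value.

For $\ell=0$, the factor $d_{0,a}\bar x_{t,0}$ is nondecreasing in $\theta$. The derivative of its weight $h(\tilde z_t)$ is at most $\eta\sum_{\ell'\ne0}c_{\ell'}(\tilde z_t)|d_{\ell',a}|$ in absolute value. By (12), the expected derivative of $\mathrm{Trend}_{t,a}$ is at least $-C\eta\Gamma_a$.

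*Wave.* Raising $\theta$ by $\epsilon$ adds a fixed vector $b$, with $\|b\|_\infty\le\epsilon\eta$, to $\tilde Y_t$ for all $t\ge\tau$. Let $w'_t$ be the new iterates. Then $|w'_\tau-w_\tau|\le\epsilon\eta$, and each later $g_t$ is multiplied by $e^{-\iota\lambda(b)}$.

Projection onto the disc commutes with rotations, so $e^{\iota\lambda(b)}w'_t$ obeys the original recursion after round $\tau$. Projection is also nonexpansive, which gives
$$|e^{\iota\lambda(b)}w'_t-w_t|\le\epsilon\eta(1+|\lambda|).$$
The same bound holds for the change in $\mathrm{Re}(w_te^{\iota\lambda(\tilde Y_t)})$. The logarithm of the weight $c_{\ell\alpha}(\tilde z_t)$ changes by at most $(2n+4)\epsilon\eta$. Summing over words and using (12), the expected derivative of $\mathrm{Wave}_{t,a}$ is at most $C\eta\Gamma_a/r$ in absolute value. ∎

We can now finish the proof. Choose $c\le r$ with $24C_1c^2\le1$, and recall that $\sigma^2=c^24^{-k}$ at level $k$.

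By (1) and part 1 of Lemma 7, the series defining $p_{t+1}$ converges, and
$$p_{t+1,a}\ge(1-7C_1c^2)\sum_k\rho_kF^k_a(S_t)>0 .$$
The coordinates of every $d_\ell$ sum to zero, so $p_{t+1}$ is a distribution.

We have $\partial_aF^k_a=\eta_kF^k_a(1-F^k_a)$. By (1) and part 2 of Lemma 7, the coefficient of $s_{\tau,a}$ in $p_{t+1,a}$ is at least the average over $\theta\in[0,4]$ of
$$(1-12C_1c^2)\sum_k\rho_k\eta_kF^k_a(1-F^k_a)>0 .$$
Lemma 1 shows that the mechanism is truthful.

Finally, the standard analysis of exponential weights [1] gives, for scores in $[0,1]$ and every distribution $u$,
$$\sum_t\langle u-F^k(S_{t-1}),s_t\rangle\le\frac{\mathrm{KL}(u\|\mathbf 1/N)}{\eta_k}+\frac{\eta_kT}8 .$$
Combining this with (1) and (11),
$$\sum_t\langle u-p_t,s_t\rangle\le\mathrm{KL}(u\|\mathbf 1/N)\sum_k\frac{\rho_k}{\eta_k}+CK\sum_k\eta_kT .$$
The two sums equal $3\sqrt T/(2c)$ and $2c\sqrt T$, which proves the theorem. ∎

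### 5.3 Proof of Theorem 2

Call expert $a$ *calibrated* under a distribution of reports and outcomes if $\mathbb E[y_t\mid q_{t,a}]=q_{t,a}$ for all $t$.

**Lemma 8.** *Fix a weakly truthful mechanism and a round in which it makes a selection. Consider finitely supported distributions of reports and outcomes under which the rounds are independent and expert $a$ is calibrated. Her selection probability depends only on the laws of the reports $q_{t,a}$ and the laws of the pairs $(y_t,q_{t,-a})$.*

*Proof.* It suffices to change the distribution of one earlier round $t$ at a time. Condition on the reports of $a$ in all other rounds. By calibration, those reports are honest for the conditional distributions of those rounds.

Let $\mathcal Z$ be a finite set containing the possible values of $q_{t,-a}$. Let $\varphi(q,P)$ be the selection probability when $a$ reports $q$ in round $t$ and $(y_t,q_{t,-a})$ has law $P$ on $\{0,1\}\times\mathcal Z$. Extend $\varphi$ linearly to signed measures, and write $b(P)=P(y=1)$. Weak truthfulness gives
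$$G(P):=\varphi(b(P),P)=\max_q\varphi(q,P).$$
Thus $G$ is convex and Lipschitz on the simplex.

Let $P,P'$ have full support, with $b(P)=b(P')=b$. Let $\chi$ be a signed measure of total mass zero with $b(\chi)=1$. For all small $\epsilon$, the convex functions $\epsilon\mapsto G(P+\epsilon\chi)$ and $\epsilon\mapsto G(P'+\epsilon\chi)$ have the common subgradient $\varphi(b+\epsilon,\chi)$. Their difference, $\varphi(b+\epsilon,P-P')$, is therefore constant near $\epsilon=0$.

Fix $z_0\in\mathcal Z$. We may take $P-P'$ to be a small multiple of $\delta_{(y,z)}-\delta_{(y,z_0)}$. Hence $\varphi(q,\delta_{(y,z)}-\delta_{(y,z_0)})$ is locally constant in $q\in(0,1)$, and so it equals a constant $A(y,z)$. Consequently
$$G(P)=G_0(b(P))+\mathbb E_PA,$$
where $G_0(b)$ is the value of $G$ at the law with $\mathbb P(y=1)=b$ and $z=z_0$. By continuity, this also holds when $b(P)\in\{0,1\}$.

Apply this identity to the conditional law of $(y_t,q_{t,-a})$ given $q_{t,a}$, and average. By calibration, the selection probability is $\mathbb EG_0(q_{t,a})+\mathbb EA(y_t,q_{t,-a})$. ∎

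**The instance.** Suppose first that $N\ge N_0$, for a large absolute constant $N_0$. Let
$$\Lambda=3\ln N,\qquad\delta=\min\Big\{\frac1{3\Lambda},\frac1{11\sqrt T}\Big\}.$$
Each expert $j$ independently receives a uniform sign $\theta_j\in\{\pm1\}$ and a number $x_j$ with density $\pi(x)\propto e^{-x}$ on $[0,\Lambda]$. For a shift $u\in\{-2,0,2\}$, her *skill* is $v_j=x_j+\theta_ju$.

In each round, independently draw a fair outcome $y_t$ and two uniform variables $R_t^+,R_t^-$ on $[0,1]$. Expert $j$ is *informed* if $R_t^{\theta_j}\le\frac13+\delta v_j$. She believes and reports $y_t$ if she is informed, and $1/2$ otherwise. Given the signs and skills, the rounds are independent and every expert is calibrated.

**Decoupling one expert.** Fix a round in which a selection is made. By Lemma 8, the selection probability of expert $i$ is unchanged if her own information is determined by a private uniform variable in each round. In particular, given her skill, it does not depend on her sign. Let $f_i(v,u)$ be this probability when her skill is $v$, averaged over the other experts under the shift $u$.

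For $v\in[2,\Lambda-2]$, the density of her skill is $\frac12(\pi(v-u)+\pi(v+u))=\pi(v)\cosh u$. So the selected expert has skill in $[2,\Lambda-2]$ with probability $H(u)\cosh u$, where
$$H(u)=\sum_i\int_2^{\Lambda-2}\pi(v)f_i(v,u)\,dv .$$
It follows that $H(\pm2)\le1/\cosh2<0.27$.

**Comparing the shifts.** The reports of the other experts depend on $u$ only through the $2T$ variables $R_t^\theta-\delta\theta u$. We may merge all values below $1/3$ into one atom, and all values above $2/3$ into another. These atoms have masses $\frac13+\delta\theta u$ and $\frac13-\delta\theta u$, and the density between them is one.

The likelihood ratio against $u=0$ is therefore
$$\mathcal M_u=\prod_{m=1}^{2T}(1+3\delta u\chi_m),$$
where $\chi_m\in\{-1,0,1\}$ is determined by the $m$-th merged observation. Pointwise,
$$\tfrac12(\mathcal M_2+\mathcal M_{-2})\ge\sqrt{\mathcal M_2\mathcal M_{-2}}\ge(1-36\delta^2)^T\ge0.7 .$$
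Thus $0.7f_i(v,0)\le\frac12(f_i(v,2)+f_i(v,-2))$, which gives $H(0)\le0.4$.

**The regret.** Take $u=0$. Some skill exceeds $\Lambda-2$ with probability at most $e^2/N^2$. All skills are below $\frac12\ln N$ with probability at most $(1-\frac12N^{-1/2})^N$. Hence, for large $N_0$, with probability at least $1/2$ the selected expert has skill below $2$ and the best skill exceeds hers by at least $\frac14\ln N$. This holds in every round.

Being informed raises the expected score by
$$\Delta_L=\tfrac12\sum_{y\in\{0,1\}}\big(L(\tfrac12,y)-L(y,y)\big)>0 .$$
Given the signs and skills, $p_t$ is independent of round $t$. The expected regret against the most skilled expert is therefore at least
$$\frac{\Delta_L}8\,\delta T\ln N\ge\frac{\Delta_L}{88}\min\{T,\sqrt T\ln N\}.$$

Finally, suppose that $N<N_0$. Let one expert always report $0$ and the others always report $1$. By strict properness, there is an outcome probability in $(0,1)$ at which these two reports have equal expected scores. Draw the outcomes independently with this probability. The difference between the two cumulative scores is then a nondegenerate centered random walk with bounded steps. The expected regret is half of its expected absolute value at time $T$, which is at least a positive constant, depending on $L$, times $\sqrt T$. This suffices because $\log N$ is bounded.

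In both cases, some realization has regret at least as large as the expectation. ∎

## 6 Future Work

We have made no attempt to optimize the constants, and we have not analyzed the running time of sampling exactly from $p_t$. A simple and fast mechanism with the same regret would be useful, as would one that does not need to know $T$. The lower bound concerns the selected forecast, and it uses beliefs under which rivals' reports are correlated with the outcome. It does not cover mechanisms that predict with an aggregate of the reports, or experts who regard their rivals' reports as fixed.

## References

1. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
2. N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data with kernels. COLT 2010. arXiv:1005.2296.
3. S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.
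4. R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. ICML 2020.
5. R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. EC 2021. arXiv:2102.08358.
6. M. Kapralov and R. Panigrahy. Prediction strategies without loss. NIPS 2011.
7. D. M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 2004.
8. J. Komiyama, N. A. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
9. M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis.* Springer, 1989.
10. P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.
11. A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS 2007.
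12. T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. NIPS 2017.
13. L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.
14. R. Singh. Existence of unbiased estimates. *Sankhyā, Series A*, 1964.
15. J. Witkowski, R. Freeman, J. Wortman Vaughan, D. M. Pennock and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023. arXiv:2101.01816.
16. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
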